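\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tb}{\textbf}
\newcommand{\pend}{\hfill$\square$}
\newcommand{\head}[1]{\par\vskip 3mm\noindent\textbf{#1}\ }
\newcommand{\bw}{\bs{w}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\bls}{\widehat{\bs{\beta}}_{ls}}
\newcommand{\bwls}{\widehat{\bs{\beta}}_{wls}}
\newcommand{\bp}{\widetilde{\bs{\beta}}}
\newcommand{\zn}{\bs{z}^{(n)}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Weighted least squares regression with the best breakdown point, computed exactly in near-linear time in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted least squares estimator is constructed that is regression, scale and affine equivariant and does not depend on the order of the observations. For any fixed number $p$ of coefficients, a deterministic algorithm computes it exactly with one sort and $O(n)$ further arithmetic operations. With its coverage constant chosen for the design, as for least trimmed squares, it has the highest finite sample breakdown point possible for a regression equivariant estimator. This holds at every sample whose design has full rank, in general position or not.

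In the i.i.d.\ normal error model with square integrable carriers, the suitably tuned estimator eventually coincides with least squares. For i.i.d.\ data with a density and coverage about $n/2$, its bias stays bounded as $n$ grows under any contamination fraction below one half. A variant costs $2^{O(p)}n\log n$ operations and has the highest breakdown point at designs in general position. The same breakdown point was asserted by Zuo and Zuo (2023) for an estimator with no convergence guarantee for its algorithm; an example shows that their estimator does not attain it.

\bigskip
\noindent{\bf Key words and phrases:} weighted least squares, finite sample breakdown point, exact computation, equivariance, $\varepsilon$-net.

\medskip
\noindent{\bf Running title:} Best breakdown point in near-linear time.
\end{abstract}

\section{Introduction}

Consider a sample $\zn=\{(\bs{x}_i^\top,y_i)^\top,\ i=1,\dots,n\}$ in $\R^p$ and the linear model
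\begin{equation}\label{model}
y_i=\bw_i^\top\bb_0+e_i,\qquad \bw_i=(1,\bs{x}_i^\top)^\top\in\R^p .
\end{equation}
Throughout, the design has full rank, that is, the $\bw_i$ span $\R^p$. The residuals of a vector $\bb$ are $r_i(\bb)=y_i-\bw_i^\top\bb$. The least squares (LS) estimator $\bls$ minimizes $\sum_i r_i^2(\bb)$. It costs $O(n)$ operations for fixed $p$ and is efficient under normal errors, but one outlier can move it anywhere.

Let $\nu$ be the largest number of the $\bw_i$ that lie in a proper subspace of $\R^p$. The sample is \emph{in general position} if any $p$ of the $\bw_i$ are linearly independent, that is, if $\nu=p-1$. The breakdown point of a regression equivariant estimator is at most
\begin{equation}\label{best}
\lfloor (n-\nu+1)/2\rfloor/n ,
\end{equation}
which is $(\lfloor (n-p)/2\rfloor+1)/n$ in general position \cite{RL87,Mu95,MC96}. With a suitable coverage, the least median of squares (LMS) and least trimmed squares (LTS) estimators \cite{R84} reach this bound. High breakdown can also be combined with high or full efficiency \cite{Y87,GY02}.

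The difficulty is computation. The exact LMS algorithm of \cite{EHM06} takes $O(n^p\log n)$ time, and the usual approximate algorithms do not inherit the breakdown point of the estimator they approximate \cite{HO02}. A search over all $p$-subsets keeps the breakdown point at cost $O(n^{p+1})$ \cite{RB91}. The closest predecessor of this article is Rousseeuw's resampling design \cite{R93}, which needs only $O(n)$ subsets. It costs $O(n^2)$, assumes general position, and depends on how the observations are numbered.

Faster proposals give something up. The repeated median \cite{S82} has an $O(n\log n)$ randomized algorithm for $p=2$ \cite{MMN98}, but it is not affine equivariant for $p\ge3$. The approximate LMS of \cite{BCEG07} depends on the order of the data, and its guaranteed breakdown point is $1/2-2\varepsilon$ for a fixed $\varepsilon>0$. The estimator of \cite{JPW11} has the best breakdown point and is reported to have a cost linear in $n$, but it is defined by integrals that have to be approximated numerically.

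Zuo and Zuo \cite{ZZ23} proposed minimizing a smoothly weighted sum of squared residuals by conjugate gradients. Their Theorem 3.3 states that the global minimizer attains (\ref{best}), under general position and a further assumption A1. Their algorithm is not shown to find that minimizer. Moreover, A1 cannot be satisfied, and without it the conclusion is false (Section \ref{Sec.5}).

This article keeps their weight function and changes the way the weights are centered and scaled. For the resulting weighted least squares (WLS) estimator we prove the following.
\begin{itemize}
\item[(i)] With coverage $h=\lfloor(n+\nu+1)/2\rfloor$ it attains (\ref{best}) at every sample with a full rank design. It is fully equivariant and permutation invariant.
\item[(ii)] For fixed $p$ it is computed exactly and deterministically, on every input, with one sort and $O(n)$ further operations.
\item[(iii)] Under the sampling assumptions of Theorems 3.4 and 3.5, respectively, its bias is bounded uniformly in large $n$, and it eventually equals $\bls$.
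\end{itemize}
To our knowledge, for $p\ge3$ no subquadratic deterministic algorithm was known whose output is equivariant and attains (\ref{best}), even in general position.

Section \ref{Sec.2} defines the estimator, and Section \ref{Sec.3} gives its statistical properties. Section \ref{Sec.4} treats computation, including a variant whose cost is singly exponential in $p$. Section \ref{Sec.5} contains examples and a comparison, and Section \ref{Sec.6} discusses limitations. The longer proofs are collected in the Appendix.

\section{A class of weighted least squares estimators}\label{Sec.2}

\subsection{Weight functions}

We allow any function $w:[0,\infty)\to(0,1]$ such that
\begin{itemize}
\item[\tb{P1}] $w(t)=1$ for $t\le1$;
\item[\tb{P2}] $B:=\sup_t t\,w(t)<\infty$.
\end{itemize}
The function of \cite{ZZ23}, with its cut-off rescaled to one, is
\begin{equation}\label{weight}
w(t)=\frac{e^{-k(1-1/t)^2}-e^{-k}}{1-e^{-k}}\quad (t>1),\qquad k>0 .
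\end{equation}
It satisfies \tb{P2} because $t\,w(t)\to2k/(e^k-1)$. A rational alternative is $\min\{1,1/t\}$.

\subsection{The estimator}

Fix a coverage $h\in\{1,\dots,n\}$ and a constant $c\ge1$. Let $Q(\bb)$ be the $h$th smallest of the $|r_i(\bb)|$. Let $\cL$ be a finite set of candidate fits containing $\bls$; it is specified in Section \ref{Sec.list}.

The \emph{pilot} $\bp$ is $\bls$ if $Q(\bls)\le2\min_{\cL}Q$. Otherwise it is the mean of the minimizers of $Q$ in $\cL$. The cut-off $\tau$ is the largest of the numbers $|r_j(\bp)|$ for which
\begin{equation}\label{tau}
\sum_{i=1}^n\min\{r_i^2(\bp),\tau^2\}\le c\,n\,Q^2(\bp).
\end{equation}
If $\tau=0$, put $\bwls=\bp$. Otherwise put
\begin{equation}\label{wls}
\bwls=\arg\min_{\bb\in\R^p}\sum_{i=1}^n\omega_i\,r_i^2(\bb),\qquad \omega_i=w\big(r_i^2(\bp)/\tau^2\big).
\end{equation}
Giving LS a constant-factor advantage among the candidates is a device of Olive and Hawkins (see \cite{O17}). Obtaining full efficiency from a data-driven cut-off is an idea of Gervini and Yohai \cite{GY02}. The main new ingredient here is $\cL$.

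\subsection{The candidate fits}\label{Sec.list}

Costs are counted in exact real arithmetic. An arithmetic operation, a comparison and an evaluation of $w$ each cost one unit.

An \emph{$\varepsilon$-net} for a family $\mathcal R$ of subsets of $\{1,\dots,N\}$ is a set that meets every $R\in\mathcal R$ with $|R|>\varepsilon N$. We use the following published result.

\head{Lemma 2.1} (\cite{M95,CM96}) Fix $d$ and $\varepsilon>0$. Suppose that an oracle, given any $Y\subset\{1,\dots,N\}$, lists the distinct sets $R\cap Y$, $R\in\mathcal R$, in time $O(|Y|^d)$. Then a deterministic algorithm, which accesses $\mathcal R$ only through the oracle, finds an $\varepsilon$-net of size $O(1)$ in time $O(N)$.

\vskip 3mm
Our oracles sort their answers lexicographically, so the net depends only on $\mathcal R$. It still depends on the numbering of the ground set. We will number the observations by an invariant, and we need a tool for observations on which the invariant ties.

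Given vectors $\ba_i\in\R^q$, $i\in C$, and $\delta>0$, define for a subspace $W$
\[
\phi(W)=\#\{i\in C:\ba_i\in W\}-\delta|C|\dim W .
\]
Penalizing size by rank is familiar from principal partitions of matroids. Call $W$ \emph{$\delta$-dense} if $\phi(W)>\phi(W')$ for every subspace $W'\subsetneq W$.

\head{Lemma 2.2}
(a) Every subspace $W$ contains a $\delta$-dense $W'$ such that $\ba_i\in W\setminus W'$ for at most $q\delta|C|$ indices.
(b) If $W$ is $\delta$-dense and $W'\subsetneq W$, then $\ba_i\in W\setminus W'$ for more than $\delta|C|$ indices.
(c) For fixed $q$ and $\delta$ there are $O(1)$ $\delta$-dense subspaces, and all can be found in $O(|C|)$ operations.

\head{Proof:} given in the Appendix. \pend

\vskip 3mm
Write $\bu_i=(\bw_i^\top,y_i)^\top$. Let $D=(p+1)(p+2)/2$, the dimension of the space of symmetric matrices of order $p+1$. If the $\bu_i$ do not span $\R^{p+1}$, then $\bls$ fits every observation and we set $\cL=\{\bls\}$. Otherwise proceed as follows.

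\begin{itemize}
\item[] \tb{Step 1} (strata). Start with $U_0=\{\bs0\}$. While $U_j\ne\R^p$, let $V_j=\{i:\bw_i\notin U_j\}$, and let $U_{j+1}$ be the sum of $U_j$ and all $\frac1{2p}$-dense subspaces for $(\bw_i)_{i\in V_j}$. By Lemma 2.2(a), one of these subspaces contains at least half of those vectors. So $U_{j+1}\ne U_j$, and there are at most $p$ strata $V_j$.

\item[] \tb{Step 2} (classes and cells). Let $d_i=\bu_i^\top(\sum_l\bu_l\bu_l^\top)^{-1}\bu_i$. Split each $V_j$ into \emph{classes} according to the value of $d_i$. The \emph{cells} of a class $C$ are the nonempty sets
\[
F=\{i\in C:\bu_i\bu_i^\top\in W\},
\]
where $W$ is $\frac1{8pD}$-dense for the symmetric matrices $(\bu_i\bu_i^\top)_{i\in C}$. Put $M_F=|F|^{-1}\sum_{i\in F}\bu_i\bu_i^\top$.

\item[] \tb{Step 3} (selection). For each $j$, attach to position $t\in\{1,\dots,|V_j|\}$ the class of the $t$th smallest $d_i$, $i\in V_j$. For symmetric matrices $A,A'$ and reals $s,s'$, consider the set of positions whose class has a cell $F$ with
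\begin{equation}\label{range}
\operatorname{tr}(AM_F)\le s\quad\text{and}\quad\operatorname{tr}(A'M_F)\ge s'.
\end{equation}
Use Lemma 2.1 to find a $\frac1{8p}$-net for the family of all these sets. \emph{Select} every cell of every class attached to a position in the net.

\item[] \tb{Step 4} (fits). For each $p$-tuple $F_1,\dots,F_p$ of selected cells, from any strata and with repetition allowed, minimize $\sum_{l=1}^p|F_l|^{-1}\sum_{i\in F_l}r_i^2(\bb)$. Let $\cL$ consist of $\bls$ and those minimizers that are unique.
\end{itemize}

When the $d_i$ are distinct, every cell is a single observation. Then $\cL$ consists of $\bls$ and a bounded number of exact fits to $p$-subsets.

\section{Properties of $\bwls$}\label{Sec.3}

\subsection{Existence}

\head{Theorem 3.1} For every sample with a full rank design, $\bwls$ is uniquely defined, and $\tau\ge Q(\bp)$.

\head{Proof:} Since $c\ge1$, the value $\tau=Q(\bp)$ satisfies (\ref{tau}). If $\tau>0$, all weights are positive, so the objective in (\ref{wls}) is a strictly convex quadratic. \pend

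\subsection{Equivariance}

The definitions of Section \ref{Sec.2} make sense for any spanning vectors $\bw_i$. An estimator $\bs t$ is \emph{regression}, \emph{scale} and \emph{affine equivariant} if the maps $y_i\mapsto y_i+\bw_i^\top\bs b$, $y_i\mapsto sy_i$ and $\bw_i\mapsto A^\top\bw_i$ ($A$ nonsingular) turn it into $\bs t+\bs b$, $s\bs t$ and $A^{-1}\bs t$, respectively.

\head{Theorem 3.2} On samples with a full rank design, $\bwls$ is regression, scale and affine equivariant, and it is invariant under permutations of the observations.

\head{Proof:} If all $y_i=0$ then $\bwls=\bs0$, which settles $s=0$. Each of the other maps has the form $\bu_i\mapsto P\bu_i$ with $P$ nonsingular, and acts on the $\bw_i$ by a nonsingular linear map. The $d_i$ are unchanged and dense subspaces go to dense subspaces. Hence strata, classes and cells are unchanged. The matrix $M_F$ becomes $PM_FP^\top$. As $A$ and $A'$ in (\ref{range}) are arbitrary, the family in Step 3 is unchanged, and so is its net. Thus $\cL$ is equivariant. The absolute residuals of corresponding fits differ by a common positive factor, so $\bp$ is equivariant, the $\omega_i$ are invariant, and $\bwls$ is equivariant.

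A permutation only relabels strata, classes and cells. It does not change the set of matrices $M_F$ attached to any position. So it changes neither $\cL$ nor $\bwls$. \pend

\subsection{Robustness}

\head{Definition 3.1} \cite{DH83} The \emph{replacement breakdown point} of $\bs t$ at $\zn$ is
\[
\text{RBP}(\bs t,\zn)=\min\Big\{\frac mn:\ \sup_{\zn_m}\|\bs t(\zn_m)-\bs t(\zn)\|=\infty\Big\},
\]
where $\zn_m$ runs over the samples that differ from $\zn$ in at most $m$ observations.

\vskip 3mm
Both carriers and responses may be replaced. The constants $h$ and $c$ are fixed before the replacement. In the range of $m$ covered by the next theorem, the contaminated design automatically has full rank.

\head{Theorem 3.3} Let $\zn$ be any sample with a full rank design, and let $\nu<h\le n$. Then
\begin{equation}\label{rbp}
\text{RBP}(\bwls,\zn)\ge\min\{n-h+1,\ h-\nu\}/n .
\end{equation}
For $h=\lfloor(n+\nu+1)/2\rfloor$,
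\[
\text{RBP}(\bwls,\zn)=\lfloor(n-\nu+1)/2\rfloor/n ,
\]
and no regression equivariant estimator has a larger RBP at $\zn$. In general position this choice is $h=\lfloor(n+p)/2\rfloor$, and the RBP is $(\lfloor(n-p)/2\rfloor+1)/n$.

\head{Proof:} given in the Appendix. \pend

\vskip 3mm
The proof rests on two lemmas about the observed, possibly contaminated, sample. The first says that one bounded candidate is enough. It holds for any finite set $\cL$ containing $\bls$.

\head{Lemma 3.1} Let $G$ be a set of at least $h$ indices with $\|\bu_i\|\le K$ for $i\in G$. Suppose that, for some $\lambda>0$ and $\ell\ge1$, every unit vector $\bv$ has $|\bw_i^\top\bv|\ge\lambda$ for at least $n-h+\ell$ indices $i\in G$. Then for every $\ba\in\cL$,
\[
\|\bwls\|\le 8\,(K/\lambda)^2\sqrt{Bcn/\ell}\;(1+\|\ba\|).
\]

\head{Lemma 3.2} Let the $\bu_i$ span $\R^{p+1}$, and let $K,\mu>0$. Call a cell $F$ \emph{good for} a unit vector $\bv$ if
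\[
\frac1{|F|}\sum_{i\in F}y_i^2\le K^2\qquad\text{and}\qquad\frac1{|F|}\sum_{i\in F}(\bw_i^\top\bv)^2\ge\mu^2 .
\]
Suppose that for every $\bv$ there is a stratum $V_j$ in which the classes having a cell good for $\bv$ have total size greater than $|V_j|/(8p)$. Then $\cL$ contains an $\ba$ with $\|\ba\|\le pK/\mu$.

\head{Proofs:} given in the Appendix. \pend

\vskip 3mm
The bound behind a breakdown point may grow with $n$. For continuous data ours does not.

\head{Theorem 3.4} Let the observations be i.i.d.\ with a density on $\R^p$. Let $h/n\to1/2$ and $\varepsilon<1/2$. There is a finite constant $R$, depending only on the distribution, $\varepsilon$, $B$ and $c$, such that almost surely, for all large $n$,
\[
\sup_{m\le\varepsilon n}\ \sup_{\zn_m}\|\bwls(\zn_m)\|\le R .
\]

\head{Proof:} given in the Appendix. \pend

\subsection{Efficiency}

\head{Theorem 3.5} In model (\ref{model}) let the $(\bs x_i,e_i)$ be i.i.d., with $E\bw_1\bw_1^\top$ finite and nonsingular. Let $e_1$ be independent of $\bs x_1$, with variance $\sigma^2<\infty$ and a positive even density that is nonincreasing on $[0,\infty)$. Suppose $h/n\to\alpha\in[1/2,1)$ and $c>\sigma^2/q^2$, where $q$ is the $\alpha$-quantile of $|e_1|$. Then almost surely $\bwls=\bls$ for all large $n$. For normal errors, $c=3$ suffices.

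\head{Proof:} Let $\Pi(\bb,t)=P(|r_1(\bb)|\le t)$. This function is continuous, and conditioning on $\bs x_1$ gives $\Pi(\bb,t)\le\Pi(\bb_0,t)$. Also $\Pi(\bb_0,\cdot)$ is strictly increasing and equals $\alpha$ at $q$. Slabs form a Vapnik--Chervonenkis class, so the empirical version of $\Pi$ converges uniformly almost surely \cite{VC71}.

It follows that $\liminf_n\inf_{\bb}Q(\bb)\ge q$. Since $\bls\to\bb_0$, also $Q(\bls)\to q$. Hence eventually $\bp=\bls$. Next, $n^{-1}\sum_ir_i^2(\bls)\to\sigma^2<cq^2$. So eventually $\tau=\max_i|r_i(\bls)|$, and all weights equal one. For normal errors $q>0.67\sigma$. \pend

\section{Computation}\label{Sec.4}

\subsection{Fixed dimension}

\head{Theorem 4.1} For every sample with a full rank design and every $h$, a deterministic algorithm computes $\bwls$ exactly with one sort of $n$ numbers and at most $C_p\,n$ further operations. The constant $C_p$ depends only on $p$.

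\head{Proof:} Step 1 uses Lemma 2.2(c) at most $p$ times. The $d_i$ cost $O(n)$, and one sort orders them in all strata. By Lemma 2.2(c), a class $C$ has $O(1)$ cells, and their matrices cost $O(|C|)$.

In Step 3, a set $Y$ of positions carries $O(|Y|)$ matrices $M_F$. The possible sign patterns of the numbers $\operatorname{tr}(AM_F)-s$ are the faces of an arrangement of $O(|Y|)$ hyperplanes in $\R^{D+1}$. They can be listed in time polynomial in $|Y|$ \cite{EOS86}. Running through all pairs of patterns gives the oracle. By Lemma 2.1, Step 3 costs $O(n)$ and selects $O(1)$ cells. Hence $|\cL|=O(1)$.

Each value of $Q$ costs $O(n)$ by linear-time selection. The left side of (\ref{tau}) is monotone in $\tau$, so $\tau$ is found by repeatedly testing the median of the undecided absolute residuals. We store the sum of squares of those discarded below and the number of those discarded above. The costs of the tests then decrease geometrically and total $O(n)$. Finally, (\ref{wls}) is one linear system. \pend

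\head{Remarks 4.1}
(I) Apart from the sort, the order $n$ is optimal whenever the RBP is bounded away from zero. Suppose a deterministic algorithm for a regression equivariant $\bs t$ always reads at most $m$ observations. Run it on the responses $y_i+\bw_i^\top\bs b$. It returns $\bs t+\bs b$, and it returns the same if only the observations it read are shifted. Letting $\|\bs b\|\to\infty$ shows that the RBP is at most $m/n$.

(II) The sort serves only permutation invariance. If each observation is taken as its own class, in the given order, the cost is $O(n)$, and the proofs of all the other properties still apply.

\subsection{Dependence on the dimension}

The constant $C_p$ is very large. In general position another candidate set gives an explicit bound. It combines small blocks, as in \cite{R93}, with an elimination vote reminiscent of algorithms for frequent items \cite{MG82}. Put $T=2^{8p}$.

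\begin{itemize}
\item[] \tb{Step 1$'$}. Sort the observations by $|r_i(\bls)|$. A \emph{tie} is a maximal set with a common value. Discard every tie with at least $4p$ members.

\item[] \tb{Step 2$'$}. Join the remaining ties into consecutive \emph{blocks}, closing a block once it has at least $2p$ members. An incomplete remainder is added to the last block, or forms the only block. A block has fewer than $8p$ members. Its \emph{fits} are the exact fits to its $p$-subsets with independent $\bw_i$; there are at most $T$ of them.

\item[] \tb{Step 3$'$}. If fewer than $12pT$ observations remain, all blocks survive. Otherwise join the blocks, in the same way, into groups of at least $12pT$ observations, and make the groups the leaves of a balanced binary tree. The entrants at a leaf are its blocks. The entrants at any other node are the survivors of its children.

While a node has at least three entrants, a vote is held among the first three. Each observation under the node votes for the block owning the fit with the smallest absolute residual at that observation. A block without fits counts as having residual $\infty$. The block with the fewest votes is eliminated. All draws are decided by the order of the blocks.

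\item[] \tb{Step 4$'$}. Let $\cL'$ consist of the fits of the final survivors, of $\bls$, and of the LS fit to the responses $y_i+\operatorname{Med}_j r_j(\bls)$.
\end{itemize}

\head{Theorem 4.2} With $\cL'$ in place of $\cL$, the estimator is computed exactly in $2^{O(p)}n\log n$ operations on every sample with a full rank design. Theorems 3.1, 3.2 and 3.5 remain true, and Theorem 3.3 remains true for samples in general position.

\head{Proof:} given in the Appendix. \pend

\vskip 3mm
In particular, the cost is polynomial in $n$ when $p=O(\log n)$. Theorem 3.4 is not claimed for this variant.

\section{Examples and comparison}\label{Sec.5}

\head{Example 1} (\tb{The estimator of \cite{ZZ23}}) That estimator minimizes
\[
O(\bb)=c^*\sum_i\rho\big(r_i^2(\bb)/c^*\big),\qquad \rho(t)=t\,w(t/c_0),\qquad c^*=\operatorname{Med}_i y_i^2,
\]
with $w$ as in (\ref{weight}) and a constant $c_0>0$. Assumption A1 of \cite{ZZ23} requires that, for every $\bb$, the points with $r_i^2(\bb)\le c_0c^*$ do not lie in a vertical hyperplane. For $p\ge2$ no sample satisfies it. Indeed, for a sufficiently steep hyperplane through one observation, in a generic direction, all such points have the same carrier.

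The conclusion also fails without A1. Let $\rho_\infty=\lim_{t\to\infty}\rho(t)\in(0,\infty)$ and $\gamma=\inf_{t\ge1/4}\rho(t)/\rho_\infty\in(0,1]$. Take $p=2$, $x_i=i$ and $y_i=(-1)^it_i$, with $t_i\in[1,2]$ chosen so that no three points are collinear. Replace the last $m<n/2$ points by $(0,L)$. Then $1\le c^*\le4$.

For any line, three consecutive original points have $|r_{i-1}-2r_i+r_{i+1}|\ge4$, so one of them has $r^2/c^*\ge1/4$. Hence, as $L\to\infty$, uniformly over any bounded set of $\bb$,
\[
\frac{O(\bb)}{c^*\rho_\infty}\ge m+\gamma\Big\lfloor\frac{n-m}3\Big\rfloor-o(1),
\qquad\text{whereas}\qquad
\frac{O\big((L,0)^\top\big)}{c^*\rho_\infty}\to n-m .
\]
If $n-2m<\gamma\lfloor(n-m)/3\rfloor$, a given bounded set therefore contains no minimizer once $L$ is large. The breakdown point at these samples is thus at most $(3-\gamma)/(6-\gamma)+o(1)$, which stays below $1/2$.

\head{Example 2} (\tb{A design not in general position}) In a one-way layout with $p$ groups of $s$ observations, $\nu=n-s$. With $h=n-\lfloor s/2\rfloor$, Theorem 3.3 gives the optimal RBP $\lfloor(s+1)/2\rfloor/n$. The responses may have any pattern of ties, and the outliers may have arbitrary carriers.

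\vskip 3mm
Table \ref{tab} compares guarantees that apply to the output of an algorithm, for fixed $p$.

\begin{table}[!ht]
\centering\small
\begin{tabular}{llll}
method & cost & guaranteed breakdown point & depends on order\\
\hline
all $p$-subsets \cite{RB91} & $O(n^{p+1})$ & best, in general position & only through draws\\
resampling design \cite{R93} & $O(n^2)$ & best, in general position & yes\\
approximate LMS \cite{BCEG07} & near-linear & $1/2-2\varepsilon$ & yes\\
WLS with $\cL'$ & $O(n\log n)$ & best, in general position & no\\
WLS with $\cL$ & sort $+\,O(n)$ & best, any full rank design & no\\
\hline
\end{tabular}
\caption{\footnotesize Deterministic high breakdown algorithms, each with its appropriate coverage.}
\label{tab}
\end{table}

\section{Concluding remarks}\label{Sec.6}

In fixed dimension, the highest breakdown point is compatible with full equivariance, permutation invariance and full normal efficiency, at the order of cost of least squares plus one sort.

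The results are theoretical, and no implementation is reported. The constants grow quickly with $p$, and exact arithmetic is assumed. As with LTS, the best coverage depends on $\nu$, which the algorithm does not compute. The bias bound of Theorem 3.4 is not shown to shrink with the contamination fraction. We leave open whether the sort can be avoided without losing permutation invariance, and whether the cost $2^{O(p)}n\log n$ is attainable for all designs.

\begin{center}\tb{\large Appendix}\end{center}

\head{Proof of Lemma 2.2}
Among the subspaces of $W$ that maximize $\phi$, take one, $W'$, of least dimension. It is dense and $\phi(W')\ge\phi(W)$, which gives (a). Part (b) follows from $\phi(W)>\phi(W')$ and $\dim W-\dim W'\ge1$.

For (c), take a $\delta$-net for the sets $\{i:\ba_i\in W\setminus W'\}$, where $W$ and $W'$ are arbitrary subspaces. Lemma 2.1 applies: on a set $Y$, every subspace contains the same vectors as some subspace spanned by at most $q$ of the $\ba_i$, $i\in Y$, and this gives the oracle.

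By (b), a dense subspace is spanned by the net vectors it contains. List the $O(1)$ subspaces spanned by subsets of the net, including $\{\bs0\}$, and evaluate $\phi$ on each. Keep those on which $\phi$ is larger than on every listed proper subspace. Every dense subspace is kept. If a listed $W$ is not dense, some proper subspace has a value at least $\phi(W)$. By the first paragraph so does a dense proper subspace, which is listed. Hence $W$ is not kept. \pend

\head{Proof of Lemma 3.1}
Put $\kappa=K/\lambda\ge1$ and $S(\bb)=1+\|\bb\|$. For every $\bb$,
\begin{equation}\label{two}
Q(\bb)\le K\,S(\bb)\qquad\text{and}\qquad\lambda\|\bb\|\le K+Q(\bb).
\end{equation}
The first inequality holds because $|G|\ge h$. For the second, at least $h$ indices have $|r_i(\bb)|\le Q(\bb)$, and at least $n-h+1$ indices of $G$ have $|\bw_i^\top\bb|\ge\lambda\|\bb\|$. Some index has both properties.

By (\ref{two}), any $\bb$ with $Q(\bb)\le2Q(\ba)$ satisfies $S(\bb)\le1+\kappa+2\kappa S(\ba)\le4\kappa S(\ba)$. The pilot is a mean of such vectors and $S$ is convex, so $S(\bp)\le4\kappa S(\ba)$. This settles the case $\tau=0$, since $Bcn/\ell\ge1$.

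Let $\tau>0$ and $\bs\Delta=\bwls-\bp$. At least $h$ weights equal one because $\tau\ge Q(\bp)$. At least $\ell$ of the corresponding indices have $|\bw_i^\top\bs\Delta|\ge\lambda\|\bs\Delta\|$. Use the normal equations of (\ref{wls}), the bound $t\,w(t)\le B\min\{t,1\}$, and (\ref{tau}):
\[
\ell\lambda^2\|\bs\Delta\|^2\le\sum_i\omega_i(\bw_i^\top\bs\Delta)^2\le\sum_i\omega_ir_i^2(\bp)\le Bcn\,Q^2(\bp)\le Bcn\,K^2S^2(\bp).
\]
Thus $S(\bwls)\le\big(1+\kappa\sqrt{Bcn/\ell}\big)S(\bp)\le8\kappa^2\sqrt{Bcn/\ell}\,S(\ba)$. \pend

\head{Proof of Lemma 3.2}
Being good for $\bv$ is a condition of the form (\ref{range}). By the net property, for every unit $\bv$ some selected cell is good for $\bv$.

Let $\mathcal T$ be the set of selected cells on which the mean of $y_i^2$ is at most $K^2$. Put $H_F=|F|^{-1}\sum_{i\in F}\bw_i\bw_i^\top$ and
\[
E=\bigcup_{F\in\mathcal T}\{H_F^{1/2}\bs s:\|\bs s\|\le1\}.
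\]
On the piece belonging to $F$, the maximum of $|\bs\xi^\top\bv|$ is $(\bv^\top H_F\bv)^{1/2}$. Hence $\max_{\bs\xi\in E}|\bs\xi^\top\bv|\ge\mu$ for every unit $\bv$, and the compact set $E$ spans $\R^p$.

As in the construction of an Auerbach basis, choose $\bs\xi_1,\dots,\bs\xi_p\in E$ with the largest absolute determinant, where $\bs\xi_l$ comes from the cell $F_l$. By Cramer's rule, every point of $E$ is a combination of the $\bs\xi_l$ with coefficients in $[-1,1]$. With $H=\sum_lH_{F_l}$ we get, for every unit $\bv$,
\[
\mu\le\sum_l|\bs\xi_l^\top\bv|\le\big(p\,\bv^\top H\bv\big)^{1/2}.
\]
So the minimizer $\ba$ in Step 4 for $F_1,\dots,F_p$ is unique and belongs to $\cL$. Its normal equations give
\[
\frac{\mu^2}p\|\ba\|^2\le\ba^\top H\ba\le\sum_l\frac1{|F_l|}\sum_{i\in F_l}y_i^2\le pK^2 ,
\]
which is the stated bound. \pend

\head{Proof of Theorem 3.3}
We first fix two constants that depend only on the original sample.

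Let $\lambda>0$ be the minimum of $\max_{i\in J}|\bw_i^\top\bv|$ over all unit $\bv$ and all $p$-subsets $J$ whose $\bw_i$ are independent.

Call a nonempty set $I$ of original observations \emph{elliptic} if some positive definite $A_I$ satisfies $\bu_i^\top A_I\bu_i=1$ for all $i\in I$. Fix one $A_I$ for each elliptic set. There are finitely many such sets, so there is a finite $K$ with
\begin{equation}\label{K}
\bu^\top A_I\bu=1\ \Longrightarrow\ \|\bu\|\le K\qquad\text{for every elliptic }I .
\end{equation}
Singletons are elliptic, so $\|\bu_i\|\le K$ for every original observation.

Now replace $m\le\min\{n-h,\ h-\nu-1\}$ observations. From here on the notation refers to the contaminated sample. Let $G$ be the set of the $n-m\ge h$ untouched indices.

\vskip 2mm
\emph{Witnesses.} Fix a unit vector $\bv$. Let $U$ be the span of the $\bw_i$ with $i\in G$ and $|\bw_i^\top\bv|<\lambda$. By the choice of $\lambda$, $U\ne\R^p$. Call $i$ a \emph{witness} if $i\in G$ and $\bw_i\notin U$. Every witness has $|\bw_i^\top\bv|\ge\lambda$, and the number of witnesses is at least
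\begin{equation}\label{wit}
n-m-\nu\ \ge\ n-h+1\ >\ m .
\end{equation}
Since $\bv$ is arbitrary, the contaminated design has full rank and Lemma 3.1 applies with $\ell=1$. It remains to find a bounded candidate. If the $\bu_i$ do not span $\R^{p+1}$, then $Q(\bls)=0$, and (\ref{two}) gives $\|\bls\|\le K/\lambda$. Otherwise we verify the hypothesis of Lemma 3.2 with $\mu=\lambda/\sqrt n$.

\vskip 2mm
\emph{A stratum with many witnesses.} Let $j$ be the largest index with $U_j\subset U$. Every $i$ with $\bw_i\notin U$ belongs to $V_j$. Since $U_{j+1}\not\subset U$, some $\frac1{2p}$-dense subspace for $V_j$ is not contained in $U$. Apply Lemma 2.2(b) to that subspace and its intersection with $U$. It shows that more than $|V_j|/(2p)$ indices have $\bw_i\notin U$. By (\ref{wit}), more than half of all indices with $\bw_i\notin U$ are witnesses. So $V_j$ contains more than $|V_j|/(4p)$ witnesses.

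Call a class $C$ of $V_j$ \emph{rich} if it contains more than $|C|/(8p)$ witnesses. The other classes contain at most $|V_j|/(8p)$ witnesses in all. Hence the rich classes have total size greater than $|V_j|/(8p)$.

\vskip 2mm
\emph{Every rich class has a good cell.} Let $C$ be rich and $I=C\cap G$. On $C$ the positive definite quadratic form defining $d_i$ has a constant positive value, so $I$ is elliptic. Let $W$ be the span of the $\bu_i\bu_i^\top$, $i\in I$. By Lemma 2.2(a), $W$ contains a $\frac1{8pD}$-dense $W'$ that omits at most $|C|/(8p)$ indices of $I$. The cell $F$ of $W'$ therefore contains a witness, and
\[
\frac1{|F|}\sum_{i\in F}(\bw_i^\top\bv)^2\ge\lambda^2/n .
\]
The cell may also contain replaced observations, but these are bounded too. For $l\in F$ we can write $\bu_l\bu_l^\top=\sum_{i\in I}c_i\bu_i\bu_i^\top$. The upper left entries give $\sum_ic_i=1$. Hence
\[
\bu_l^\top A_I\bu_l=\sum_{i\in I}c_i\,\bu_i^\top A_I\bu_i=1 ,
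\]
and $|y_l|\le K$ by (\ref{K}). So $F$ is good for $\bv$.

Lemma 3.2 now gives $\ba\in\cL$ with $\|\ba\|\le pK\sqrt n/\lambda$. By Lemma 3.1, $\|\bwls\|$ has a bound that does not depend on the contamination. This proves (\ref{rbp}). For $h=\lfloor(n+\nu+1)/2\rfloor$, the right side of (\ref{rbp}) equals (\ref{best}).

\vskip 2mm
\emph{The upper bound.} We recall the known argument \cite{Mu95,MC96}. In the original sample take $\bv\ne\bs0$ orthogonal to $\nu$ of the $\bw_i$. Split the other indices into two sets, each of size at most $\lfloor(n-\nu+1)/2\rfloor$. Form one sample by adding $t\bw_i^\top\bv$ to $y_i$ on the first set, and another by subtracting it on the second. A regression equivariant estimator takes values at these two samples that differ by $t\bv$. They cannot both stay bounded as $t\to\infty$. \pend

\head{Proof of Theorem 3.4}
Put $\eta=(1/2-\varepsilon)/4$. Choose $K$ with $P(\|\bu_1\|>K)<\eta$. Choose $\lambda>0$ with $\sup_{\|\bv\|=1}P(|\bw_1^\top\bv|<\lambda)<\eta$. This is possible because the sphere is compact and $P(\bw_1^\top\bv=0)=0$ for each unit $\bv$.

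By \cite{VC71}, almost surely for large $n$ and all unit $\bv$, fewer than $2\eta n$ original observations have $\|\bu_i\|>K$ or $|\bw_i^\top\bv|<\lambda$. Also, almost surely no nonzero polynomial of degree at most two on $\R^p$ vanishes at $D$ original observations. The reason is that these polynomials form a space of dimension $D$, and each nonzero one vanishes only on a null set.

Replace at most $\varepsilon n$ observations, and let $G$ be the set of untouched indices with $\|\bu_i\|\le K$. For every unit $\bv$, at least $(1/2+2\eta)n$ indices of $G$ have $|\bw_i^\top\bv|\ge\lambda$. So for large $n$, Lemma 3.1 applies with $\ell=\lceil\eta n\rceil$. If the $\bu_i$ do not span $\R^{p+1}$, then $\|\bls\|\le K/\lambda$ as before.

Otherwise consider the stratum $V_0=\{1,\dots,n\}$. Each class lies on a quadric, so it contains fewer than $D$ indices of $G$. The classes of size at least $8pD$ therefore contain at most $n/(8p)$ indices of $G$ in all. In a smaller class, the line spanned by any one $\bu_i\bu_i^\top$ has $\phi>0=\phi(\{\bs0\})$, so it is dense. Its cell consists of copies of $\bu_i$, because all first coordinates equal one. Hence, with $\mu=\lambda$, the classes having a cell good for $\bv$ have total size at least $n/2-n/(8p)>n/(8p)$.

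In either case $\cL$ contains a vector of norm at most $pK/\lambda$. By Lemma 3.1 we may take $R=8(K/\lambda)^2\sqrt{Bc/\eta}\,(1+pK/\lambda)$. \pend

\head{Proof of Theorem 4.2}
The fits of all blocks cost $O(p^3Tn)$. A vote with $N$ voters costs $O(pTN)$. A leaf holds $O(T)$ votes and any other node at most two. Also $|\cL'|=O(T^2)$. The total cost is thus $2^{O(p)}n\log n$.

The proofs of Theorems 3.1 and 3.5 use only that the candidate set is finite and contains $\bls$. Ties, blocks and votes depend only on comparisons of absolute residuals of equivariant fits, and never on the order within a tie. So $\cL'$ is equivariant and permutation invariant, and Theorem 3.2 follows as before.

Let the original sample be in general position, and replace $m\le\min\{n-h,h-p\}$ observations. Take $G$, $K$ and $\lambda$ from the proof of Theorem 3.3. Then $|G|-m\ge p$, and Lemma 3.1 applies. It suffices to find a candidate whose norm has a bound independent of the contamination. By general position,
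\begin{equation}\label{star}
|r_i(\bb)|\le t\ \text{ for $p$ indices $i\in G$}\quad\Longrightarrow\quad\|\bb\|\le(K+t)/\lambda .
\end{equation}

\tb{Case I}. Some tie contains at least $2p$ indices of $G$. Then $p$ of them have the same LS residual, including its sign. Adding this residual to the intercept of $\bls$ gives a vector $\bs b$ that fits them exactly, so $\|\bs b\|\le K/\lambda$. The last candidate in Step 4$'$ equals $\bs b$ with $\operatorname{Med}_jr_j(\bs b)$ added to its intercept. As $G$ is a strict majority, this median is at most $K(1+\|\bs b\|)$ in absolute value. That candidate is therefore bounded.

\vskip 2mm
\tb{Case II}. Every tie contains fewer than $2p$ indices of $G$. Then $G$ is a minority in each discarded tie. Among the remaining observations, those in $G$ outnumber the others by at least $p$. So some block contains $p$ indices of $G$, and by (\ref{star}) it has a fit of norm at most $K/\lambda$. If all blocks survive, we are done.

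Otherwise there is a path from the root to a leaf such that, under each node on it, at least half of the observations are in $G$. That leaf has a block with at least $p$ indices of $G$, and hence an entrant with a fit of norm at most $K/\lambda$.

Consider a vote at a node on this path, with $N\ge12pT$ voters. Suppose one of the three competing blocks has a fit of norm at most $R$. Then each voter in $G$ has absolute residual at most $K(1+R)$ for some fit of the block it votes for. The eliminated block gets at most $N/3$ votes. So at least $N/6\ge2pT$ voters in $G$ vote for the other two blocks, which own at most $2T$ fits. One of these fits has absolute residual at most $K(1+R)$ at $p$ indices of $G$. By (\ref{star}) its norm is at most $f(R):=K(2+R)/\lambda$, and $f(R)\ge R$.

Thus a vote on the path raises the smallest norm of an entrant's fit from $R$ to at most $f(R)$. Each vote eliminates a block, so there are at most $n$ votes. Some final survivor therefore has a fit whose norm is at most the $n$th iterate of $f$ at $K/\lambda$. This bound depends only on the original sample. \pend

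\end{document}
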